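\documentclass[12pt]{article}

\usepackage[text={16cm,23cm},centering]{geometry}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Tight Bounds for Learning Bounded Degree Networks from Contagion}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In 2017, Supeesun and Fakcharoenphol showed that an $n$-vertex network of maximum degree $D$, with infection probabilities in $[\Delta,1-\Delta]$, can be learned from the final infected sets of $O(n\Delta^{-2D}\log n)$ contagions with chosen seeds. We determine how far this can be improved. For $D\ge3$ and $n$ at least a fixed power of $D/\Delta$, the optimal number of queries is $\Theta(\Delta^{-2D}\log n)$, with absolute constants. Thus the factor $n$ can be removed, and nothing else can. The lower bound holds for adaptive algorithms with arbitrary seed sets, and comes from hiding a matching of weak edges in an expander. We also show that if each query has a single seed, the optimal number is $\Theta(n\Delta^{-(2D-1)}\log n)$ for fixed $D\ge3$ and all $\Delta\le1/3$. In this restricted model the algorithm of Supeesun and Fakcharoenphol is optimal.
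\end{abstract}

\section{Introduction}

When a contagion spreads through an unknown network, it is often possible to find out who was infected but not when. Amin, Heidari, and Kearns~\cite{AHK} asked whether the edges can be learned from such data under the {\em independent cascade model}, and showed that they can when the network is a tree. Supeesun and Fakcharoenphol~\cite{SF} extended this to certain networks of large girth and to networks of bounded degree. They work in the {\em active model}, where the learner chooses the seeds.

Their algorithm for bounded degree seeds one vertex $u$ at a time and waits for a contagion that infects exactly one other vertex, which must be a neighbor of $u$. With $n$ vertices, maximum degree $D$, and infection probabilities in $[\Delta,1-\Delta]$, they prove that $O(n\Delta^{-2D}\log n)$ queries suffice. The algorithm discards every contagion of any other size, so one might expect a better algorithm to have a much smaller exponent. For example, isolating one vertex instead of two takes only $\Delta^{-D}$ attempts. This paper shows that no such improvement exists, and finds the optimal number of queries.

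{\bf Arbitrary seed sets.} Every algorithm needs $\Omega(\Delta^{-2D}\log n)$ queries, even if it is told the whole network except for one matching. We give an algorithm that meets this bound up to an absolute constant.

{\bf Single seeds.} With one seed per query and fixed $D$, the factor $n$ is necessary, and the correct exponent of $1/\Delta$ is $2D-1$.

The two exponents have the following explanation. Suppose that $uv$ has infection probability $\Delta$ and that the other edges at $u$ and $v$ have probability $1-\Delta$. In our constructions the learner must, in effect, wait until these $2D-2$ other edges all fail. If $u$ is the only seed, it then sees $u$ infect $v$ with probability $\Delta$, which gives the exponent $2D-1$. Such a query examines only one vertex. Examining many vertices at once requires many seeds, and in an expander these infect most of the network. The edge $uv$ then appears only as a correlation of relative size $\Delta$, and detecting it costs a factor $\Delta^{-2}$ instead of $\Delta^{-1}$.

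Section~\ref{sec:def} gives the definitions, reviews earlier work, and states our results. Sections~\ref{sec:any} and~\ref{sec:few} prove the two lower bounds. Section~\ref{sec:alg} presents the algorithm.

\section{Definitions and Results}
\label{sec:def}

A {\em network} is a simple undirected graph $G=(V,E)$ on $n$ vertices with a probability $p_e\in[\Delta,1-\Delta]$ on each edge. Here $0<\Delta\le1/2$ is the {\em contagion parameter}, and we write $\beta=1-\Delta$. A contagion starts from a {\em seed set} $S\subseteq V$. Each newly infected vertex has one chance to infect each uninfected neighbor, and succeeds along $e$ with probability $p_e$.

We use the standard equivalent description of the outcome~\cite{KKT}. Each edge $e$ is {\em active} independently with probability $p_e$, and otherwise it {\em fails}. The components formed by the active edges are {\em clusters}. The infected set $A$ is the union of the clusters that meet $S$.

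The learner knows $V$, $\Delta$, and an upper bound $D$ on the degrees. In a {\em query} it chooses $S$ and receives $A$, with fresh edge states each time. It may be randomized and adaptive. It {\em learns with error $\delta$ using $M$ queries} if, on every network with these parameters, it makes at most $M$ queries and returns $E$ with probability at least $1-\delta$.

We write $\partial X$ for the set of edges with exactly one end in $X$. Logarithms are natural unless a base is shown. We use standard properties of entropy $H$, mutual information $I$, and divergence $\KL$ (see~\cite{CT}). In particular,
\[
\KL(P\|Q)\le\chi^2(P\|Q)=\sum_a\frac{(P(a)-Q(a))^2}{Q(a)},
\qquad I(X;Y)\le\Ex\,\KL(P_{Y|X}\|Q)
\]
for every distribution $Q$.

{\bf Previous Results.} The closest result is the bound $O(n\Delta^{-2D}\log\frac n\delta)$ of~\cite[Theorem 4.1]{SF}. In its proof, the probability that seed $u$ infects exactly $\{u,v\}$ is a product of at most $2D-1$ factors, each at least $\Delta$. The same algorithm therefore needs only
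\begin{equation}\label{eq:sf}
O\Big(n\Delta^{-(2D-1)}\log\frac n\delta\Big)
\end{equation}
queries. Hoffmann and Caramanis~\cite{HC} later learned bounded degree networks from infected sets with a single random seed. For fixed degree and probabilities, their number of contagions is nearly linear in $n$, and this dependence on $n$ is nearly optimal in their model.

The lower bounds that we know of hold even when infection times are observed, and are only polynomial in $D$. Netrapalli and Sanghavi~\cite{NS} and Park and Honorio~\cite{PH} use Fano's inequality to obtain bounds of order $D\log(n/D)$. Abrahao {\em et al.}~\cite{ACKP} use a clique with one uncertain edge to show that $\Omega(nD/\log^2D)$ timed contagions from a random seed are necessary, and they nearly match this with an algorithm. For Ising models, Santhanam and Wainwright~\cite{SW} obtain exponential lower bounds by letting strong edges mask another edge. We use the same general idea, but must also deal with a learner who intervenes adaptively.

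{\bf Our Results.} Let $D\ge3$. All implied constants below are absolute.

Our main result (Theorem~\ref{thm:any}) is that there is an absolute constant $C$ such that, for $n\ge(D/\Delta)^C$, learning with error $1/2$ requires $\Omega(\Delta^{-2D}\log n)$ queries. Some condition on $n$ is needed, since~\eqref{eq:sf} is smaller when $n=o(1/\Delta)$.

Our second result (Theorem~\ref{thm:few}) applies to all $n\ge D+5$, for $\Delta\le1/3$ and $\delta\le1/4$. If seed sets have at most $k$ vertices, then
\[
\Omega\Big(\max\Big\{1,\frac bk\Big\}\,\Delta^{-(2D-1)}\log\frac b\delta\Big)
\]
queries are required, where $b=\lfloor n/(D+5)\rfloor$. For $k=1$ and fixed $D$ this matches~\eqref{eq:sf} in $n$, $\Delta$ and $\delta$.

Finally (Theorem~\ref{thm:alg}), $O(\Delta^{-2D}\log\frac n\delta)$ queries always suffice. So for $n\ge(D/\Delta)^C$ and $1/n\le\delta\le1/2$, the query complexity is $\Theta(\Delta^{-2D}\log n)$.

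\section{Learning with Arbitrary Seed Sets}
\label{sec:any}

This section proves the main lower bound. The hard network consists of a known expander, called the core, a set of terminals attached to it, and an unknown matching on the terminals. We begin with the core. Let $\gamma=1/150$.

\begin{lemma}\label{lem:core}
For $D\ge3$ and $n\ge10D$ there is a graph $K$ of maximum degree at most $D$, whose number of vertices satisfies $n/4<|K|\le n/2$, with the following properties. At least half of its vertices have degree at most $D-1$, and
\[
|\partial X|\ge\max\{2,\gamma D|X|\}\qquad\text{whenever }1\le|X|\le|K|/2.
\]
\end{lemma}

\begin{proof}
Marcus, Spielman, and Srivastava~\cite[Theorem 5.5 and its proof]{MSS} show that for all $d\ge3$ and $j\ge0$ there is a simple $d$-regular bipartite graph $K_0$ on $2d\cdot2^j$ vertices with second eigenvalue $\lambda_2\le2\sqrt{d-1}$. By the spectral bound on edge expansion~\cite{HLW}, a set $X$ containing at most half of its vertices has $|\partial X|\ge(d-\lambda_2)|X|/2\ge d|X|/36$. In particular $K_0$ is connected. It has no bridge, because its edges split into perfect matchings and any two of these form a union of cycles.

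For $D\ge4$, take $K=K_0$ with $d=D-1$.

For $D=3$, take $d=3$ and subdivide every edge once. The resulting graph $K$ has no bridge, and three fifths of its $15\cdot2^j$ vertices have degree 2. Given $X$ with $|X|\le|K|/2$, let $Y$ be $X$ or its complement, chosen so that the set $Y_0$ of original vertices in $Y$ contains at most half of $K_0$. Each edge of $K_0$ leaving $Y_0$ contributes an edge to $\partial Y$, so $|Y_0|\le12|\partial Y|$. At most $3|Y_0|$ subdivision vertices are adjacent to $Y_0$, and every other subdivision vertex in $Y$ contributes two edges to $\partial Y$. Hence $|X|\le|Y|\le4|Y_0|+|\partial Y|/2\le49|\partial X|$.

In both cases $j$ can be chosen to give the required size.
\end{proof}

Put $\eps=\Delta^D$. Since $D\le\log_2(1/\eps)$, there is an absolute constant $\eps_0>0$ such that $\eps\le\eps_0$ implies
\begin{equation}\label{eq:z}
z:=D^2\eps^{\gamma/4}\le D^{-32}\eps^{\gamma/8}.
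\end{equation}
Until Theorem~\ref{thm:any}, we assume that $\eps\le\eps_0$ and $n\ge(D/\Delta)^C$, where $C\ge256/\gamma$ is a sufficiently large absolute constant. Thus $n\ge6^C$ is large, and each of $D$, $1/\Delta$ and $\log_2(1/\eps)$ is at most $n^{1/C}$. Set
\[
r=\Big\lfloor\frac{\log n}{16\log D}\Big\rfloor,\qquad N=2\lfloor\sqrt n/2\rfloor.
\]

A ball of radius $4r$ in $K$ has at most $D^{4r+1}\le Dn^{1/4}$ vertices, and $n^{3/4}/(8D)\ge ND$. We can therefore greedily choose $N(D-1)$ vertices of degree at most $D-1$ at pairwise distance more than $4r$. Call them {\em ports}. Add $N$ new vertices, the {\em terminals}, and join each terminal to its own $D-1$ ports. Give all edges so far probability $1-\Delta$, and add isolated vertices to bring the total to $n$.

For a perfect matching $\mu$ on the terminals, the network $G_\mu$ is obtained by adding the edges of $\mu$, each with infection probability $\Delta$. Its maximum degree is $D$. We write $\mu(t)$ for the partner of $t$.

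A {\em core cluster} is a cluster of $K$ alone, and it is {\em small} if it has at most $r$ vertices. An outcome is {\em regular} if every core cluster is small or has more than $|K|/2$ vertices. Let $J$ be the core cluster with more than $|K|/2$ vertices. If there is none, we put $J=\emptyset$ and regard $J$ as not infected.

A port is {\em lost} if its core cluster is small. Let $c_t$ be the number of ports of terminal $t$ that are not lost. We say that $t$ is {\em cut off} if its edges to these $c_t$ ports all fail. Finally, define the increasing function
\[
w(y)=\frac{y}{1-\beta y},\qquad 0\le y\le1.
\]

The next lemma shows that the core rarely breaks. Its proof is the usual cluster-counting argument for percolation on expanders (compare~\cite{ABS}).

\begin{lemma}\label{lem:perc}
The following hold.
\begin{enumerate}
\item[(a)] A given core vertex lies in a small core cluster with probability at most $\Delta^{3/2}/D^2$.
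\item[(b)] The outcome is regular with probability at least $1-\eps^2/n$.
\item[(c)] The pairs $(c_t,\mathbf 1[t\text{ is cut off}\,])$ are independent over the terminals $t$, and
\[
\Pr[t\text{ is cut off}\,]\le2\Delta^{D-1},\qquad \Ex\,w(\Delta^{c_t})\le5\Delta^{D-1}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
At most $D^{2j-2}$ connected sets of size $j$ contain a given vertex $v$, since each is traced by a walk of length $2j-2$ around a spanning tree. For $j\le|K|/2$, such a set has at least $\max\{2,\gamma Dj\}\ge\frac32+\frac14\gamma Dj$ boundary edges. So the core cluster of $v$ has size $j$ with probability at most
\[
D^{2j-2}\Delta^{3/2}\eps^{\gamma j/4}=D^{-2}\Delta^{3/2}z^j.
\]
As $z\le1/2$, summing over $j\le r$ proves (a). Summing over $v$ and $r<j\le|K|/2$ bounds the probability of an irregular outcome by $nz^{r+1}$. We have $r+1\ge\log n/(16\log D)\ge C/16$, so~\eqref{eq:z} gives $z^{r+1}\le n^{-2}\eps^2$. This proves (b).

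Whether $v$ lies in a small core cluster depends only on the core edges within distance $r$ of $v$. Hence ports are lost independently, which gives the independence in (c). By (a),
\[
\Pr[t\text{ is cut off}\,]=\Ex\,\Delta^{c_t}\le(\Delta+\Delta/D^2)^{D-1}\le2\Delta^{D-1}.
\]
Also $\Pr[c_t=0]\le\Delta^{3(D-1)/2}\le\Delta^D$, because $D\ge3$. Since $w(1)=1/\Delta$ and $w(y)\le2y$ for $y\le1/2$, we get $\Ex\,w(\Delta^{c_t})\le4\Delta^{D-1}+\Delta^{D-1}$.
\end{proof}

The key observation is that, once $J$ is infected, a matching edge acts almost like two independent edges leading to a seed. The following lemma measures the difference.

\begin{lemma}\label{lem:pair}
Let $\xi_1,\xi_2,a$ be independent bits with means $y_1,y_2,\Delta$. For $i=1,2$, let $x_i$ be the indicator of the event that $\xi_i=1$ and that either $a=0$ or $\xi_{3-i}=1$. Let $P$ be the law of $(x_1,x_2)$, and let $Q$ be the law of two independent bits with means $\beta y_1,\beta y_2$. Then
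\[
\KL(P\|Q)\le12\Delta^2w(y_1)w(y_2).
\]
\end{lemma}

\begin{proof}
We have $P(11)=y_1y_2$, $P(10)=\beta y_1(1-y_2)$ and $P(01)=\beta(1-y_1)y_2$. So at $11,10,01,00$ the difference $P-Q$ equals $\Delta y_1y_2$ times $1+\beta,\,-\beta,\,-\beta,\,-\Delta$, respectively. If $y_1y_2=0$ then $P=Q$. Otherwise,
\[
\chi^2(P\|Q)=\Delta^2y_1y_2\Big(\frac{(1+\beta)^2}{\beta^2}+\beta w(y_2)+\beta w(y_1)+\Delta^2w(y_1)w(y_2)\Big).
\]
Now use $(1+\beta)/\beta\le3$ and $y_i\le\min\{1,w(y_i)\}$.
\end{proof}

We can now bound the information in one query. The main difficulty is that the learner may place few seeds, in the hope that $J$ stays uninfected.

\begin{lemma}\label{lem:info}
For every seed set $S$ and every distribution of $\mu$, the infected set $A$ in $G_\mu$ satisfies $I(\mu;A)\le152N\eps^2$.
\end{lemma}

\begin{proof}
The {\em zone} of a terminal $t$ consists of $t$ and the core vertices within distance $r$, in $K$, of one of its ports. Let $L$ be the set of terminals whose zone contains a seed. This set depends only on $S$. Call $S$ {\em narrow} if $|L|\le n^{1/10}$, and {\em wide} otherwise.

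The {\em pocket} of $t$ consists of $t$ and the core clusters of those lost ports to which $t$ has an active edge. It lies in the zone of $t$, so different pockets are disjoint. Call $t$ {\em seeded} if its pocket contains a seed. Every seeded terminal belongs to $L$. If $S$ is narrow and some seeded terminal is cut off, let $s$ be the first such terminal in a fixed order. Otherwise $s$ is undefined.

Let $\omega$ record the states of the following edges:
\begin{itemize}
\item all core edges, and all edges from terminals to lost ports;
\item all edges from seeded terminals to their ports;
\item the matching edge at $s$, if $s$ is defined, without naming its other end.
\end{itemize}
The law of $\omega$ is the same for every $\mu$. It determines $J$, the pockets, the numbers $c_t$, the seeded terminals, and $s$.

Let $\xi_t$ indicate that $t$ is cut off and not seeded. Let $x_t$ indicate that $\xi_t=1$ and that either the matching edge at $t$ fails or $\xi_{\mu(t)}=1$. Write $x=(x_t)$. By the chain rule,
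\begin{equation}\label{eq:split}
I(\mu;A)\le I(\mu;x\mid\omega)+H(A\mid\omega,x).
\end{equation}
We bound the two terms in turn.

{\em The first term.} Given $\omega$ and $\mu$, the bits $\xi_t$ are independent. The mean $y_t$ of $\xi_t$ is $0$ if $t$ is seeded and $\Delta^{c_t}$ otherwise. Let $Q_\omega$ be the law of independent bits with means $\beta y_t$. It does not depend on $\mu$, so
\[
I(\mu;x\mid\omega)\le\Ex\,\KL(P_{x\mid\omega,\mu}\|Q_\omega).
\]
Both laws are products over the pairs of $\mu$, so the divergence is a sum over these pairs.

A pair $\{t,t'\}$ not containing $s$ contributes at most $12\Delta^2w(\Delta^{c_t})w(\Delta^{c_{t'}})$, by Lemma~\ref{lem:pair}. By Lemma~\ref{lem:perc}(c), the expected total from such pairs is at most
\[
\frac N2\cdot12\Delta^2\cdot25\Delta^{2D-2}=150N\eps^2.
\]

For the pair containing $s$, we have $x_s=0$ under both laws. Put $y=y_{\mu(s)}$. The bit $x_{\mu(s)}$ has mean $0$ or $y$ under the first law, and mean $\beta y$ under the second. The divergence is zero if $y=0$, and otherwise at most $y^2/(\beta y(1-\beta y))\le2w(y)$. This pair exists only when $S$ is narrow, and $s$ is then a cut-off member of $L$. Its expected contribution is at most
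\[
\sum_{t\in L}\Ex\big[\mathbf 1[t\text{ is cut off}\,]\cdot2w(\Delta^{c_{\mu(t)}})\big]
\le20n^{1/10}\Delta^{2D-2}\le N\eps^2.
\]
Hence $I(\mu;x\mid\omega)\le151N\eps^2$.

{\em The second term.} In a regular outcome, $V$ is partitioned into $J$, the pockets, the remaining small core clusters, and the isolated vertices. Each part is connected by active edges. The only active edges between parts are matching edges and edges from terminals to $J$. A terminal has an active edge to $J$ exactly when it is not cut off. It follows that if $J$ is infected, then $t$ is uninfected exactly when $x_t=1$.

Let $B$ be a special symbol $*$ if $J$ is infected, and the set of infected terminals otherwise. By the previous paragraph, $(\omega,x,B)$ determines $A$ in a regular outcome. Moreover, if $B\ne*$ in a regular outcome, then $B\subseteq L\cup\mu(L)$. Consider two exceptional events:
\begin{itemize}
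\item[$\mathcal E_1$:] the outcome is irregular, or $S$ is wide and $J$ is not infected;
\item[$\mathcal E_2$:] the outcome is regular, $S$ is narrow, and at least two terminals in $L\cup\mu(L)$ are cut off.
\end{itemize}

We claim that if neither occurs, then $B$ can be read from $\omega$. If $S$ is wide, if $J$ contains a seed, or if some seeded terminal is not cut off, then $B=*$. In the remaining case $S$ is narrow and all seeded terminals are cut off, so there is at most one of them. If there is none, then $B=\emptyset$. If there is one, it is $s$, and $\mu(s)$ is not cut off. Then $B=*$ if the matching edge at $s$ is active, and $B=\{s\}$ if it fails. This proves the claim.

To bound $\Pr[\mathcal E_1]$, suppose that $S$ is wide, and choose a seed $v_t$ in the zone of each $t\in L$. If $v_t=t$, consider the event that $t$ is not cut off. Otherwise, consider the event that the core cluster of $v_t$ is not small. Each event has probability at least $1/2$ by Lemma~\ref{lem:perc}. It depends only on the port edges of $t$ and the core edges within distance $2r$ of the ports of $t$, so the events are independent. In a regular outcome, any one of them implies that $J$ is infected. Thus, for any $S$,
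\[
\Pr[\mathcal E_1]\le\eps^2/n+2^{-n^{1/10}}\le2\eps^2/n.
\]
By Lemma~\ref{lem:perc}(c) and a union bound over pairs, $\Pr[\mathcal E_2]\le8n^{1/5}\Delta^{2D-2}$.

Let $F=i$ on $\mathcal E_i$, and $F=0$ otherwise. Then $p:=\Pr[F\ne0]$ is at most $\bar p:=9n^{1/5}\Delta^{2D-2}$. The function $p\log(2e/p)$ increases on $(0,1]$ and $\bar p\ge\eps^2$, so
\[
H(F)\le p\log(2e/p)\le\bar p\log(2e/\eps^2)\le\bar p\,n^{1/10}.
\]
Given $(\omega,x)$, the set $A$ has one possible value when $F=0$, and at most $2^n$ when $F=1$. When $F=2$ it is determined by $B$, which has at most $1+(N+1)^{2n^{1/10}}\le n^{2n^{1/10}}$ possible values. Therefore
\begin{align*}
H(A\mid\omega,x)&\le H(F)+n\Pr[\mathcal E_1]+2n^{1/10}\log n\cdot\Pr[\mathcal E_2]\\
&\le\big(2+27\Delta^{-2}n^{3/10}\log n\big)\eps^2\le N\eps^2.
\end{align*}
Substituting both bounds into~\eqref{eq:split} proves the lemma.
\end{proof}

The main theorem now follows from Fano's inequality, as in~\cite{NS,PH}.

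\begin{theorem}\label{thm:any}
There are absolute constants $c,C>0$ such that, for all $D\ge3$, $0<\Delta\le1/2$ and $n\ge(D/\Delta)^C$, learning networks of maximum degree at most $D$ with error $1/2$ requires at least $c\,\Delta^{-2D}\log n$ queries.
\end{theorem}

\begin{proof}
Suppose first that $\eps\le\eps_0$, and choose $\mu$ uniformly at random. The logarithm of the number of perfect matchings is at least $\log((N/2)!)\ge\frac N5\log n$. Fix the coins of the learner so that it still succeeds with probability at least $1/2$. By Fano's inequality, its answers $A_1,\dots,A_M$ satisfy
\[
I(\mu;A_1,\dots,A_M)\ge\frac N{10}\log n-\log2.
\]
Given the earlier answers, the next seed set is fixed and the edge states are fresh. Applying Lemma~\ref{lem:info} to the conditional distribution of $\mu$ and using the chain rule, we bound the left side by $152MN\eps^2$. Thus $M=\Omega(\eps^{-2}\log n)$.

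If $\eps>\eps_0$, it suffices to prove $M=\Omega(\log n)$. Let the whole network be a uniformly random matching with $\lfloor n/2\rfloor$ edges, each of probability $\Delta$. Its entropy is $\Omega(n\log n)$, and each answer has entropy at most $n\log2$. Fano's inequality again gives the bound.
\end{proof}

\section{Learning with Small Seed Sets}
\label{sec:few}

This section proves the lower bound for a limited number of seeds. We assume $D\ge3$ and $\Delta\le1/3$. The hard network is a disjoint union of {\em blocks} of two types, which are difficult to distinguish even if all clusters are revealed.

Both types contain the same {\em frame}. It has four {\em corners} $a_1,\dots,a_4$, each of degree $D-2$, and all its edges fail with probability $\Delta$. For $D\ge4$, the frame has $D-2$ inner vertices, each adjacent to all four corners, and $D-3$ of the inner vertices form a clique. For $D=3$, it has an inner 4-cycle, and each corner is joined to a different vertex of this cycle.

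\begin{lemma}\label{lem:frame}
The probability that no cluster of the frame contains at least three corners is at most $36\Delta^{2D-4}$.
\end{lemma}

\begin{proof}
For $D=3$, at least two of the eight edges must fail, which has probability at most $28\Delta^2$.

For $D\ge4$, some union $X$ of clusters contains $a_1$ and exactly one other corner. Put $h=D-3$. If $X$ contains $j$ clique vertices, then $|\partial X|=2(D-2)+j(h-j)$. There are three choices for the other corner, and two for the side of the inner vertex outside the clique. So the probability is at most
\[
6\Delta^{2D-4}\sum_{j=0}^h\binom hj2^{-j(h-j)}\le12\Delta^{2D-4}(1+2^{-h/2})^h\le36\Delta^{2D-4}.
\]
The first inequality uses symmetry and $j(h-j)\ge jh/2$ for $j\le h/2$. The second uses $h2^{-h/2}<\log3$.
\end{proof}

Let $\Delta'=\Delta/\beta$, so that $\Delta\le\Delta'\le1/2$. We complete a block by adding edges between the corners, with the following probabilities of {\em failure}.
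\[
\begin{array}{c|cccc}
 & a_1a_2 & a_2a_3 & a_3a_4 & a_4a_1\\\hline
\text{type }0 & \Delta & \Delta' & \Delta & \text{no edge}\\
\text{type }1 & \Delta' & \Delta & \Delta' & \beta
\end{array}
\]
A block has at most $D+5$ vertices and maximum degree at most $D$. At every corner, the probability that all added edges fail is the same for both types. Let $\Lambda_\sigma$ be the law of the partition of a block of type $\sigma$ into clusters.

\begin{lemma}\label{lem:block}
$\KL(\Lambda_0\|\Lambda_1)=O(\Delta^{2D-1})$.
\end{lemma}

\begin{proof}
Let $P_\sigma$ be the law of the partition of the four corners formed by the added edges alone. We first show that $\chi^2(P_0\|P_1)=O(\Delta^3)$. Write $P_1=P'+P''$, where $P'$ is the part of the measure on which $a_4a_1$ fails.

Both $\Delta'/\Delta=1/\beta$ and $(1-\Delta')/(1-\Delta)=1-\Delta^2/\beta^2$ lie in $[\beta,1/\beta]$. Comparing the states of the other three edges gives $\beta^4P'\le P_0\le\beta^{-4}P'$, so $|P_0-P'|\le O(\Delta)P'$ pointwise.

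Call a partition {\em split} if it has more than one part. The total $P'$-mass of split partitions is $O(\Delta)$, since one of the other three edges must fail. Their total $P''$-mass is $O(\Delta^3)$, since $a_4a_1$ must be active and two other edges must fail. Hence
\[
\sum_{\text{split}}\frac{(P_0-P_1)^2}{P_1}\le\sum_{\text{split}}\big(O(\Delta^2)P'+2P''\big)=O(\Delta^3),
\qquad\sum_{\text{split}}|P_0-P_1|=O(\Delta^2).
\]
The one-part partition has $P_1$-probability at least $(1-\Delta')^2\beta\ge1/6$. By the second estimate it contributes $O(\Delta^4)$, which proves the bound on $\chi^2$.

Now condition on the states of the frame edges. If all four corners share a frame cluster, the added edges have no effect. If exactly three do, the added edges matter only through whether one of them is active at the fourth corner, and this has the same probability for both types. In these cases the conditional laws of the block partition coincide. In any other case the block partition is a function of the corner partition, so the conditional divergence is at most $\KL(P_0\|P_1)=O(\Delta^3)$. Convexity of $\KL$ and Lemma~\ref{lem:frame} finish the proof.
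\end{proof}

Learning the types of $b$ blocks costs a further factor $\log b$ per block, as in computation with noisy bits~\cite{FRPU}. We give the argument in full, because the divergence in the opposite direction is infinite here.

\begin{theorem}\label{thm:few}
Let $D\ge3$, $\Delta\le1/3$, $\delta\le1/4$ and $b=\lfloor n/(D+5)\rfloor\ge1$. Learning networks of maximum degree at most $D$ with error $\delta$, using seed sets of size at most $k$, requires
\[
\Omega\Big(\max\Big\{1,\frac bk\Big\}\,\Delta^{-(2D-1)}\log\frac b\delta\Big)
\]
queries.
\end{theorem}

\begin{proof}
Take $b$ disjoint blocks, of types $\sigma\in\{0,1\}^b$, and pad with isolated vertices. We strengthen each answer by revealing the cluster partition of every block that contains a seed. The learner thus draws independent samples from the laws $\Lambda_{\sigma_i}$. Let $T_i$ be the number of samples from block $i$, and put
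\[
\kappa=\KL(\Lambda_0\|\Lambda_1),\qquad\lambda=\kappa M\min\{k,b\}/b.
\]
Then $\kappa\sum_iT_i\le\lambda b$. By Lemma~\ref{lem:block}, it suffices to prove $\lambda=\Omega(\log(b/\delta))$.

When $\sigma=0$, some block $i$ has $\kappa\,\Ex T_i\le\lambda$. By the chain rule, $\kappa\,\Ex T_i$ is the divergence between the transcript for $\sigma=0$ and the transcript when only block $i$ has type 1. The learner outputs the network for $\sigma=0$ with probability at least $1-\delta$ in the first case, and at most $\delta$ in the second. Therefore
\begin{equation}\label{eq:delta}
\lambda\ge(1-2\delta)\log\frac{1-\delta}\delta\ge\frac14\log\frac1\delta.
\end{equation}

Now suppose that $b\ge32$, and choose $\sigma$ uniformly. Let $R_i$ be the product of the likelihood ratios $\Lambda_1/\Lambda_0$ over the samples from block $i$. The likelihood of the transcript factors over the blocks, so the types are independent given the transcript. The less likely type of block $i$ has conditional probability $e_i\ge\frac12\exp(-|\log R_i|)$. The conditional probability of success is at most $\prod_i(1-e_i)\le\exp(-\sum_ie_i)$.

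For any fixed $\sigma$ with $\sigma_i=0$, the running value of $R_i$ is a nonnegative supermartingale, so $\Ex(\log R_i)^+\le\Ex R_i\le1$. Also $\Ex[-\log R_i]=\kappa\,\Ex T_i$. Hence $\Ex|\log R_i|\le\kappa\,\Ex T_i+2$, and
\[
Z=\sum_{i:\sigma_i=0}|\log R_i|\qquad\text{satisfies}\qquad\Ex Z\le(\lambda+2)b.
\]
By the inequalities of Markov and Chebyshev, with probability at least $3/4$ we have $Z\le8(\lambda+2)b$ and at least $b/4$ blocks of type 0. On this event, Jensen's inequality gives
\[
\sum_ie_i\ge\frac b8\exp(-32(\lambda+2)).
\]
If the right side were at least 1, the learner would succeed with probability at most $1/4+1/e<3/4$. So $\lambda\ge\frac1{32}\log(b/8)-2$. Together with~\eqref{eq:delta}, this proves $\lambda=\Omega(\log(b/\delta))$ for every $b\ge1$.
\end{proof}

Taking $D=n-5$ and $k=n$ shows that, for $n\ge8$ and $\Delta\le1/3$, learning arbitrary networks with arbitrary seed sets requires $\Omega(\Delta^{-(2n-11)})$ queries.

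\section{Learning with the Optimal Number of Queries}
\label{sec:alg}

This section gives an algorithm that matches Theorem~\ref{thm:any}. It seeds most of the network and watches which vertices escape. For $U\subseteq V$, let
\[
q(U)=\prod_{e\in\partial U}(1-p_e).
\]
If $U$ contains no seed and all its outside neighbors are seeds, then $q(U)$ is the probability that no vertex of $U$ is infected. We abbreviate $q(\{u\})$ to $q(u)$ and $q(\{u,v\})$ to $q(uv)$. Then $q(u)\ge\Delta^D$, and
\begin{equation}\label{eq:gap}
\frac{q(uv)}{q(u)q(v)}=
\begin{cases}
1 & \text{if }uv\notin E,\\
(1-p_{uv})^{-2}\ge1+2\Delta & \text{if }uv\in E.
\end{cases}
\end{equation}
This is a multiplicative form of the familiar way to find an edge with three cut queries (see, e.g.,~\cite{RSW}).

We do not know the neighbors of $U$, so we choose the seeds at random and take a median of averages, as in~\cite{JVV}. Let $\eta=\Delta/20$. For $W\subseteq V$, $j\in\{1,2\}$ and $\theta,\tau\in(0,1]$, the procedure $\mathrm{Estimate}(W,j,\theta,\tau)$ performs $\lceil5\theta^{-j}\log(3n^2/\delta)\rceil$ independent trials. A trial forms a set $T$ by including each vertex of $W$ independently with probability $\theta$, and then queries the seed set $V\setminus T$ exactly $m=\lceil20/(\eta^2\tau)\rceil$ times. For each $j$-element set $U\subseteq T$, it records the fraction of these queries in which $U\cap A=\emptyset$. The output $\hat q(U)$ is a median of the values recorded for $U$, or 0 if there are none.

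Call $T\supseteq U$ {\em good} for $U$ if, with seed set $V\setminus T$,
\[
q(U)\le\Pr[U\cap A=\emptyset]\le(1+\eta)q(U).
\]
The first inequality always holds.

\begin{lemma}\label{lem:est}
Suppose that $\Pr[T\text{ is good for }U\mid U\subseteq T]\ge0.9$ for every $j$-element set $U\subseteq W$. Then, with probability at least $1-\delta/3$, all these sets satisfy
\begin{equation}\label{eq:acc}
|\hat q(U)-q(U)|\le\frac\Delta{10}\max\{q(U),\tau\}.
\end{equation}
The procedure uses $O(\theta^{-j}\Delta^{-2}\tau^{-1}\log\frac n\delta)$ queries.
\end{lemma}

\begin{proof}
For a good $T$, the recorded fraction has variance at most $2q(U)/m$. By Chebyshev's inequality, it is within $\eta\max\{q(U),\tau\}$ of its mean with probability at least $1-2/(m\eta^2\tau)\ge0.9$. So, given $U\subseteq T$, the recorded value has the accuracy in~\eqref{eq:acc} with probability at least $0.8$.

Give a trial the score $Y=1$ if it records an accurate value for $U$, the score $Y=-1$ if it records an inaccurate one, and $Y=0$ otherwise. Then $\Ex\,2^{-Y}\le1-\theta^j/5$. By Markov's inequality, the total score is at most zero with probability at most $\delta/(3n^2)$. If the total is positive, the median is accurate. A union bound over $U$ completes the proof.
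\end{proof}

With $\theta=1/(20D)$ the hypothesis of the lemma holds, because with probability at least $0.9$ all outside neighbors of $U$ are seeds. Using this value throughout would cost an extra factor $D^2$. To avoid it, we treat separately the vertices that are least likely to escape. The next lemma shows that a constant fraction of them can be left unseeded at once.

\begin{lemma}\label{lem:heavy}
If $D\ge100$ and $q(v)\le3D^2\Delta^{D-1}$ for all $v\in W$, then the hypothesis of Lemma~\ref{lem:est} holds with $j=2$ and $\theta=1/4$.
\end{lemma}

\begin{proof}
Condition on $U\subseteq T$, and let $\Gamma$ be the set of the at most $2D$ outside neighbors of $U$. By Hoeffding's inequality, with probability at least $1-2De^{-D/8}\ge0.9$, every $v\in\Gamma$ has at most $D/2$ neighbors in $T\setminus U$. We show that such a $T$ is good.

For $v\in\Gamma$, let $f_v\ge\Delta^2$ be the probability that all edges between $v$ and $U$ fail. Then $\prod_{v\in\Gamma}f_v=q(U)$. If $v\in\Gamma\cap T$, the probability that all edges from $v$ to seeds fail is at most $q(v)\Delta^{-D/2-2}\le3D^2\Delta^{D/2-3}$.

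If $U\cap A=\emptyset$, then for every $v\in\Gamma$, either all edges between $v$ and $U$ fail, or $v\in T$ and all edges from $v$ to seeds fail. For different $v$ these conditions involve disjoint sets of edges. Thus
\[
\Pr[U\cap A=\emptyset]\le\prod_{v\in\Gamma}\big(f_v+3D^2\Delta^{D/2-3}\big)\le q(U)\exp\big(6D^3\Delta^{D/2-5}\big)\le(1+\eta)q(U),
\]
where the last step uses $6D^3\,2^{6-D/2}\le1/40$ for $D\ge100$.
\end{proof}

\begin{algorithm}[h!]
\caption{Learning a network of maximum degree at most $D$}\label{alg}
\begin{algorithmic}[1]
\STATE Obtain $\hat q(u)$ for all $u$ from $\mathrm{Estimate}(V,1,\frac1{20D},\Delta^D)$.
\STATE If $D\ge100$, set $W=\{u:\hat q(u)\le2D^2\Delta^{D-1}\}$ and $\tau_1=D^2\Delta^{2D-2}$. Otherwise set $W=\emptyset$ and $\tau_1=\Delta^{2D-2}$.
\STATE For pairs not contained in $W$, obtain $\hat q(uv)$ from $\mathrm{Estimate}(V,2,\frac1{20D},\tau_1)$.
\STATE For pairs contained in $W$, obtain $\hat q(uv)$ from $\mathrm{Estimate}(W,2,\frac14,\Delta^{2D-2})$.
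\STATE Return the pairs with $\hat q(uv)\ge\tau/2$ and $\hat q(uv)\ge(1+\Delta)\hat q(u)\hat q(v)$, where $\tau$ is the last argument of the call that produced $\hat q(uv)$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:alg}
For all $D\ge3$, $0<\Delta\le1/2$ and $0<\delta\le1/2$, Algorithm~\ref{alg} learns networks of maximum degree at most $D$ with error $\delta$ using $O(\Delta^{-2D}\log\frac n\delta)$ queries.
\end{theorem}

\begin{proof}
Apart from the factor $\log\frac n\delta$, the three calls use $O(D\Delta^{-D-2})$, $O(D^2\Delta^{-2}/\tau_1)$ and $O(\Delta^{-2D})$ queries. Each is $O(\Delta^{-2D})$, the first because $D\Delta^{D-2}\le2$.

If the first call satisfies~\eqref{eq:acc}, then every $\hat q(u)$ has relative error at most $\Delta/10$. For $D\ge100$ this gives $q(u)\le3D^2\Delta^{D-1}$ on $W$, so Lemma~\ref{lem:heavy} applies, and $q(u)\ge D^2\Delta^{D-1}$ outside $W$. Hence all three calls satisfy~\eqref{eq:acc} with probability at least $1-\delta$. Assume that they do.

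{\em Case 1:} $uv\in E$. Then $q(uv)$ is the product of $q(u)/(1-p_{uv})$ and $q(v)/(1-p_{uv})$, each at least $\Delta^{D-1}$. If $D\ge100$ and the pair is not contained in $W$, one of these factors is at least $D^2\Delta^{D-1}$. In all cases $q(uv)\ge\tau$, so $\hat q(uv)\ge(1-\Delta/10)q(uv)\ge\tau/2$. By~\eqref{eq:gap},
\[
\frac{\hat q(uv)}{\hat q(u)\hat q(v)}\ge\frac{(1-\Delta/10)(1+2\Delta)}{(1+\Delta/10)^2}\ge(1-0.3\Delta)(1+2\Delta)\ge1+\Delta.
\]
So the pair is returned.

{\em Case 2:} $uv\notin E$. If $\hat q(uv)<\tau/2$, the pair is rejected. Otherwise~\eqref{eq:acc} implies $q(uv)\ge\tau/3$, and hence $\hat q(uv)\le(1+0.3\Delta)q(uv)$. By~\eqref{eq:gap},
\[
\frac{\hat q(uv)}{\hat q(u)\hat q(v)}\le\frac{1+0.3\Delta}{1-0.2\Delta}<1+\Delta,
\]
and the pair is again rejected.
\end{proof}

\end{document}
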